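# Good Similarity Functions Cannot Always Be Merged

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several kernels can be replaced by their average at a modest cost in margin. Balcan, Blum and Srebro extended the theory of kernels to general similarity functions, and showed how to learn from a list of such functions when some convex combination of them is good. We ask whether the list can be shortened before any data is seen.

In general it cannot be shortened at all. For every $n\ge2$ we construct a concept class on a countable domain and $n$ similarity functions such that, for every target and every distribution, one of the functions has error $\epsilon$ at margin $\Omega(\epsilon)$. Yet no fixed list of $n-1$ functions guarantees any positive margin at any error below $1/2$, even if its convex combination is chosen separately for each problem. We also determine the worst-case cost, in hinge loss, of merging two functions into a *symmetric* one on a domain of $N$ points. If the two functions have constant margin on a family of problems closed under reweighting, then margin of order $N^{-1/2}$ is always attainable, and an explicit example shows that this order is optimal.

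## 1 Introduction

The theory of Balcan, Blum and Srebro [1] calls a pairwise function *good* for a learning problem if, under some bounded weighting of the examples, most points are more similar on average to their own class than to the other class. The function need not be positive semidefinite or symmetric. Goodness suffices for learning, and every large-margin kernel is good in this sense.

A designer usually has several candidate functions. Documents, for instance, can be compared by their authors or by their keywords, and the right choice depends on the task. If the candidates $K_1,\dots,K_n$ are kernels, no choice is needed: whenever one of them has kernel margin $\gamma$, their average has kernel margin $\gamma/\sqrt n$. By Theorems 6–8 of [1], the average also remains good as a similarity function, with a polynomial loss. For general candidates, Theorem 5 of [1] again obtains margin of order $\gamma/\sqrt n$, but it carries all $n$ functions into the learning stage. It is natural to hope that this is a convenience of the proof, and that some merged function, perhaps more elaborate than an average, would do.

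For isolated problems, a failure to merge might be blamed on a single heavy example, whose similarities cannot describe two unrelated labelings at once. We therefore assume that the given list stays good however the distribution is reweighted, as a list of separating kernels does. We place no restriction on how the replacement is designed. It may use the points themselves, and not only their given similarities. Even so, merging can be impossible.

**Our Results:** Our main result (Theorem 3) gives, for each $m\ge2$, a concept class on a countable domain with an exact threshold. Consider fixed lists of $n_1$ symmetric functions and $n_2$ arbitrary ones.

- If $n_1+2n_2\ge m$, some such list achieves error $\epsilon$ at margin $\Omega(\epsilon)$ for every target and every distribution. The implied constant does not depend on $m$.
- If $n_1+2n_2<m$, no such list guarantees a positive margin at any error below $1/2$, or at any hinge loss below $1$.

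Thus the number of functions in Theorem 5 of [1] cannot in general be reduced even by one, whatever loss in margin is allowed. In particular, the classes that have a single good similarity function under all distributions are not closed under union.

The proof uses Ramsey theory, and its finite instances are enormous. For symmetric replacements and hinge loss, we also obtain the exact dependence on the domain size $N$. Merging $n$ functions costs a factor $O(\sqrt{nN})$ in margin at constant loss (Theorem 4). An example over a finite field shows that a factor $\Omega(\sqrt N)$ is necessary already for $n=2$ (Theorem 5).

The closest earlier work is [1] and its sequel [2]. The sequel relaxes the definition of goodness, separates the relaxed notion from kernels, and improves the sample complexity of learning from a list, again keeping the whole list. Combinations of kernels are studied in [8], and learned transformations of a similarity function in [7]. The lower bounds of [3, 6] concern linear embeddings, which can always be concatenated, so they do not address merging. We know of no earlier lower bound on the number of similarity functions that a class requires. Our main combinatorial tool is the partite construction of Nešetřil and Rödl [10].

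## 2 Background and Notation

The instance space $X$ is finite or countable. A *learning problem* $P$ is a distribution on $X$ with a label $y(x)\in\{-1,1\}$ for each point of its support. A *similarity function* is any $K:X\times X\to[-1,1]$. Given weights $w:X\to[0,1]$, put
$$g_w(x)=\mathbf E_{x'\sim P}[w(x')y(x')K(x,x')].$$
The following are Definitions 8 and 9 of [1].

**Definition 1.** $K$ is *$(\epsilon,\gamma)$-good* for $P$ if some $w$ satisfies $\Pr[y(x)g_w(x)<\gamma]\le\epsilon$. It is *$(\epsilon,\gamma)$-good in hinge loss* if some $w$ satisfies $\mathbf E[[1-y(x)g_w(x)/\gamma]_+]\le\epsilon$.

By Markov's inequality, $(\epsilon,\gamma)$-goodness in hinge loss implies $(2\epsilon,\gamma/2)$-goodness. We therefore state positive results in hinge loss only.

**Definition 2.** A list of similarity functions *serves* a family $\mathcal P$ of problems at $(\epsilon,\gamma)$ if, for each $P\in\mathcal P$, some convex combination of the list is $(\epsilon,\gamma)$-good for $P$. Serving in hinge loss is defined in the same way.

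A family is *closed under reweighting* if, along with $P$, it contains every distribution concentrated on the support of $P$, with the same labels. A concept class $C\subseteq\{-1,1\}^X$ defines such a family, consisting of all distributions on $X$ labeled by members of $C$. We identify $C$ with this family.

We call $K$ *perfect* for $P$ if $K(x,x')=y(x)y(x')$ throughout the support of $P$. A perfect function is $(0,1)$-good in both senses, under every reweighting.

## 3 Sufficient Conditions for Merging

We first show that an asymmetric function can sometimes do the work of two symmetric ones. This accounts for the factor two in the main theorem.

### 3.1 A Criterion for Goodness

Fix $K$, a set $D\subseteq X$, and labels on $D$. For a distribution $q$ on $D$, define
$$h_q(x')=y(x')\sum_xq(x)y(x)K(x,x'),\qquad \Phi_K(q)=\sum_{x'}q(x')[h_q(x')]_+ .$$
Positivity of $\Phi_K$ is the condition known as strict semimonotonicity in linear complementarity [4]. Like the proof of Theorem 8 in [1], the next lemma obtains weights by duality, but it does not need a Hilbert space.

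**Lemma 1.** *(a) If $K$ is $(\epsilon,\gamma)$-good in hinge loss for $q$, then $\Phi_K(q)\ge(1-\epsilon)\gamma$.*

*(b) If $\Phi_K(q)\ge\sigma>0$ for every distribution $q$ on $D$, then $K$ is $(\epsilon,4\epsilon\sigma)$-good in hinge loss for every distribution on $D$ and every $\epsilon>0$.*

*Proof.* Under $q$ we have $\mathbf E[yg_w]=\sum_{x'}q(x')w(x')h_q(x')\le\Phi_K(q)$. The hinge loss is at least $1-\mathbf E[yg_w]/\gamma$, which gives (a).

For (b), the smallest hinge loss under a distribution $P$ is
$$\min_{w\in[0,1]^D}\ \max_{a\in[0,1]^D}\ \mathbf E_{x\sim P}\big[a(x)(1-y(x)g_w(x)/\gamma)\big].$$
Both sets are convex and compact in the product topology, and the objective is continuous and affine in each variable. So the minimax theorem [12] lets us choose $w$ after $a$.

Let $t=\mathbf E[a]$. If $t=0$, the objective is zero. Otherwise put $q(x)=P(x)a(x)/t$ and $w=a\cdot\mathbf 1[h_q>0]$. The objective becomes
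$$t-t^2\Phi_K(q)/\gamma\le t-t^2\sigma/\gamma\le\gamma/(4\sigma).$$
Take $\gamma=4\epsilon\sigma$. □

### 3.2 Two Perfect Functions

**Theorem 1.** *For any similarity functions $K_1,K_2$ there is a similarity function $K$ that is $(\epsilon,\epsilon)$-good in hinge loss, for all $\epsilon>0$, on every problem for which $K_1$ or $K_2$ is perfect.*

*Proof.* Enumerate $X$, and let $K(x,x')$ equal $K_1(x,x')$ for $x>x'$, $K_2(x,x')$ for $x<x'$, and $1$ for $x=x'$. If $K_1$ is perfect, then $h_q(x')\ge1-2q\{x:x<x'\}$ for every reweighting $q$. Comparing a left Riemann sum with its integral gives
$$\Phi_K(q)\ge\int_0^1[1-2s]_+\,ds=\tfrac14 .$$
If $K_2$ is perfect, the same argument applies with the order reversed. Now use Lemma 1(b). □

### 3.3 The Main Classes

To obtain concept classes, we must label the whole domain and handle distributions that also put mass where no function is perfect.

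**Definition 3.** An *$m$-layer network* is a linearly ordered set $X$ with $m$ undirected loopless graphs, given by adjacency functions $A_1,\dots,A_m:X\times X\to\{0,1\}$. Two points are *linked* if they are adjacent in some layer. A *split* in layer $j$ is a pair of disjoint finite sets $T^+,T^-$, with union $T$, such that:

1. distinct points of $T$ are adjacent in layer $j$ exactly when they are on the same side;
2. each point outside $T$ is linked to at most two points of $T$.

The concept of the split is $+1$ on $T^+$ and $-1$ on the rest of $X$. We write $C_j$ for the class of all such concepts in layer $j$.

Set $\delta=2^{-6}$ and $\kappa=2^{-17}$. We make no attempt to optimize constants. For layers $i$ and $j$, define
$$K_{ij}(x,x')=\begin{cases}\kappa(\delta+A_i(x,x'))&x>x',\\ 1&x=x',\\ \kappa(\delta+A_j(x,x'))&x<x'.\end{cases}$$
Note that $K_{jj}$ is symmetric.

**Theorem 2.** *In every network, $K_{ij}$ is $(\epsilon,2^{-28}\epsilon)$-good in hinge loss for every target in $C_i\cup C_j$, every distribution, and every $\epsilon>0$.*

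*Proof.* Reversing the order if necessary, assume the target comes from a split $(T^+,T^-)$ in layer $i$. By Lemma 1(b), it suffices to show that $\Phi:=\Phi_{K_{ij}}(q)\ge2^{-30}$ for every distribution $q$ on $X$.

Let $A(x,x')$ be $A_i(x,x')$ for $x\ge x'$ and $A_j(x,x')$ otherwise. Then
$$h_q(x')=(1-\kappa\delta)q(x')+\kappa f(x'),\qquad f(x')=y(x')\sum_xq(x)y(x)(\delta+A(x,x')),$$
and $|f|\le2$. Put $\theta=8\kappa=2^{-14}$.

If some point has $q(x')\ge\theta$, then $h_q(x')\ge4\kappa-2\kappa$, so $\Phi\ge16\kappa^2=2^{-30}$. Assume from now on that all points have mass below $\theta$. We will use $h_q\ge\kappa f$. Let $\tau=q(T)$.

*Case 1: $\tau\le1/4$.* A point $x'\notin T$ is negative and is linked to at most two positive points. Hence
$$f(x')\ge\delta(1-2q(T^+))-2\theta\ge\delta/2-2\theta\ge2^{-8}.$$
These points have total mass at least $3/4$, so $\Phi\ge\frac34\kappa2^{-8}\ge2^{-30}$.

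*Case 2: $\tau>1/4$.* For $x'\in T$, let $b(x')$ be the mass of its side of the split, let $s(x')=q\{x\in T:x\le x'\}$, and let $e(x')$ be the mass of the points outside $T$ linked to $x'$. Among later points of $T$, those on the side of $x'$ have $A(x,x')=1$ and the others have $A(x,x')=0$. Among earlier points of $T$, only those on the opposite side can contribute negatively. Therefore
$$f(x')\ge b(x')-s(x')-\delta-e(x').\tag{3.1}$$

There is a set $U\subseteq T$ with $q(U)\ge\tau/8-\theta$ on which $b-s\ge\tau/8$. Indeed, if both sides have mass at least $\tau/4$, take the points with $s\le\tau/8$. Otherwise take the points of the heavier side with $s\le\tau/2$. These have mass at least $\tau/2-\theta-\tau/4$ and satisfy $b-s\ge\tau/4$.

Thus $q(U)\ge2^{-6}$, and $b-s-\delta\ge2^{-6}$ on $U$. By the second property of a split, $\sum_{x'\in T}q(x')e(x')\le2\theta$. Summing (3.1) over $U$ with weights $q$ gives
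$$\Phi\ge\kappa(2^{-12}-2\theta)=2^{-30}.\qquad\square$$

## 4 Limits on Merging

We now show that, in a suitable network, pairing up the layers is the best one can do.

**Theorem 3 (Main).** *For every $m\ge2$ there is a countable $m$-layer network whose class $C=C_1\cup\dots\cup C_m$ has the following properties. Consider nonempty lists of $n_1$ symmetric and $n_2$ arbitrary similarity functions.*

*(a) If $n_1+2n_2\ge m$, there is such a list for which, on every problem of $C$, one member is $(\epsilon,2^{-28}\epsilon)$-good in hinge loss for all $\epsilon>0$.*

*(b) If $n_1+2n_2<m$, then for every such list and every $\eta>0$ there is a problem of $C$, with balanced labels, on which*
$$\Pr[y(x)g_w(x)<\gamma]\ge\frac12-\frac\eta\gamma\qquad\text{and}\qquad\mathbf E\big[[1-y(x)g_w(x)/\gamma]_+\big]\ge1-\frac\eta\gamma$$
*for every convex combination of the list, every $\gamma>0$, and every $w:X\to[-1,1]$.*

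Part (b) allows negative weights, so it does not rest on the sign restriction in Definition 1. Taking $m=2n$ gives a strict hierarchy.

**Corollary 1 (Every additional function helps).** *For each $n\ge2$ there is a concept class that one list of $n$ similarity functions serves in hinge loss at $(\epsilon,2^{-28}\epsilon)$ for all $\epsilon>0$. No list of $n-1$ functions serves it at any $(\epsilon,\gamma)$ with $\gamma>0$ and $\epsilon<1/2$, or in hinge loss with $\gamma>0$ and $\epsilon<1$.*

The lower bound also applies to the $(\epsilon,\gamma,\tau)$-goodness of [2] for any fixed $\tau>0$, since that condition implies $(\epsilon,\gamma\tau)$-goodness.

To prove Theorem 3, we describe a pair of points by its *type* in $\Sigma=\{0,1\}^m$, the vector of its adjacencies. Suppose first that the competing list depends only on the type and order of a pair. It then attaches fewer than $m$ numbers to each type, and on average these numbers must miss one layer (Section 4.1). This yields a finite problem that defeats the list (Section 4.2). Finally we build a network in which every list has this special form on some copy of all these problems (Section 4.3). The copies must remain splits, so that Theorem 2 still applies to them.

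### 4.1 Fewer Than $m$ Numbers Miss a Layer

The next lemma is a form of the classical fact that $m$ hyperplanes cannot cut $\mathbb R^{m-1}$ into $2^m$ regions.

**Lemma 2.** *For every $F:\Sigma\to\mathbb R^{m-1}$ there are a layer $j$ and distributions $\mu_0$ on $\{z:z_j=0\}$ and $\mu_1$ on $\{z:z_j=1\}$ with $\mathbf E_{\mu_0}F=\mathbf E_{\mu_1}F$.*

*Proof.* Otherwise, for each $j$, the images of the two faces have disjoint convex hulls. So there is an affine function $\ell_j$ with $\ell_j(F(z))>0$ when $z_j=1$ and $\ell_j(F(z))<0$ when $z_j=0$. The linear parts of $\ell_1,\dots,\ell_m$ are dependent, so $\sum_j\alpha_j\ell_j$ is constant for some $\alpha\ne0$. Let $z_j=\mathbf 1[\alpha_j>0]$. The sum is positive at $F(z)$ and negative at $F(\mathbf 1-z)$, a contradiction. □

### 4.2 Test Problems

A *typed graph* is a set in which each unordered pair of distinct points either has a type in $\Sigma$ or is *blank*. A blank pair is different from a pair of type $(0,\dots,0)$. We write $z(x,x')$ for the type.

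**Lemma 3.** *Let $k\ge1$ and $F:\Sigma\to[-1,1]^{m-1}$. There are a layer $j$, a vector $\bar F\in[-1,1]^{m-1}$, and a typed graph $Z_F$ with no blank pairs, on $M=2r\ge k$ points*
$$x_1^+<x_1^-<x_2^+<x_2^-<\dots<x_r^+<x_r^-,$$
*with two properties. First, $z(x,x')_j=1$ exactly when $x$ and $x'$ have the same superscript. Second, for every coordinate $c$ and all $a,u:Z_F\to[-1,1]$,*
$$\Big|\sum_{x>x'}a(x)u(x')\big(F_c(z(x,x'))-\bar F_c\big)\Big|\le M^2/k.\tag{4.1}$$

*Proof.* Take $j,\mu_0,\mu_1$ from Lemma 2, and let $\bar F$ be the common mean. Draw the types independently, from $\mu_1$ for pairs with the same superscript and from $\mu_0$ for the others. The first property then holds.

By bilinearity, it suffices to check (4.1) for sign vectors $a$ and $u$. For fixed $a,u,c$, the sum has at most $M^2/2$ independent terms of mean zero, each confined to an interval of length $2$. By Hoeffding's inequality, (4.1) fails with probability at most $2e^{-M^2/k^2}$. There are fewer than $m4^M$ choices of $(a,u,c)$, so a union bound succeeds for all large $M$. □

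### 4.3 Proof of Theorem 3

A *copy* of an ordered typed graph is its image under an injection that preserves order, types and blanks. We need the following lemma, whose proof by the partite construction [10] is given in Appendix A.

**Lemma 4.** *For every finite ordered typed graph $Z$ and every integer $R\ge1$, there is a finite ordered typed graph $W$ with a family of copies of $Z$, called blocks, such that:*

*(i) a point outside a block forms a typed pair with at most two points of that block;*

*(ii) for every coloring of the typed pairs of $W$ with $R$ colors, there is a block in which the color of a typed pair depends only on its type.*

**The network.** For each integer $k\ge1$, let $\Gamma_k=\{i/k:i\in\mathbb Z,\ |i|\le k\}$. Let $Z_k$ be the disjoint union of the graphs $Z_F$ from Lemma 3, over the finitely many maps $F:\Sigma\to\Gamma_k^{m-1}$. Apply Lemma 4 to $Z_k$ with $R=|\Gamma_k|^{m-1}$, obtaining $W_k$. Let $X$ be the disjoint union of all the $W_k$. In both unions, concatenate the orders and leave all pairs between different pieces blank. Define $A_j(x,x')=z(x,x')_j$ on typed pairs, and $A_j=0$ elsewhere.

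**Part (a).** Assign two layers to each arbitrary function and one to each symmetric function, with repetitions if needed, so that all layers are covered. Then apply Theorem 2.

**Part (b).** Fix a list with $n_1+2n_2<m$, and take $k\ge10/\eta$. For each typed pair $x>x'$ of $W_k$, record $K(x,x')$ for each of the $n_1$ symmetric members $K$. Record both $K(x,x')$ and $K(x',x)$ for each of the other members. Round these numbers to $\Gamma_k$ and pad with zeros. This colors the pair with an element of $\Gamma_k^{m-1}$.

By Lemma 4(ii), there are a block and a map $F:\Sigma\to\Gamma_k^{m-1}$ such that every pair of type $z$ in the block has color $F(z)$. The block contains a copy $T$ of $Z_F$ for this same $F$. Divide $T$ into $T^+$ and $T^-$ by superscript.

This is a split in the layer $j$ given by Lemma 3. Its first property comes from that lemma. For the second, other points of the block and points outside $W_k$ have only blank pairs with $T$, and Lemma 4(i) covers the remaining points. So the uniform distribution $P$ on $T$, labeled by superscript, is a balanced problem of $C$.

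Let $K$ be a member of the list. Let $c$ and $c'$ be the coordinates that record its two values, with $c=c'$ if only one was recorded. On $T$, define $\bar K(x,x')$ to be $\bar F_c$ for $x>x'$, $\bar F_{c'}$ for $x<x'$, and $0$ for $x=x'$. For all $a,u:T\to[-1,1]$,
$$\frac1{M^2}\Big|\sum_{x,x'\in T}a(x)u(x')\big(K(x,x')-\bar K(x,x')\big)\Big|\le\frac1k+\frac2k+\frac1M\le\frac4k.\tag{4.2}$$
The three terms come from rounding, from (4.1) applied to each of the two triangles, and from the diagonal.

Given $w:X\to[-1,1]$, put $u=wy$ and $a(x_i^\pm)=\pm\operatorname{sign}(g_w(x_i^+)-g_w(x_i^-))$. The points $x_i^+$ and $x_i^-$ are consecutive in $T$. Their rows in $\bar K$ therefore differ in at most two entries, and by at most $1$ in each. Hence
$$\frac1{M^2}\Big|\sum_{x,x'}a(x)u(x')\bar K(x,x')\Big|\le\frac{2r}{M^2}\le\frac1k.$$
Together with (4.2), this gives
$$\frac1r\sum_{i=1}^r|g_w(x_i^+)-g_w(x_i^-)|=\frac2{M^2}\sum_{x,x'}a(x)u(x')K(x,x')\le\frac{10}k\le\eta.\tag{4.3}$$
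The left side is convex in $K$, so the bound $\eta$ also holds for every convex combination of the list.

It follows that $\mathbf E[yg_w]\le\eta/2$, so the hinge loss is at least $1-\eta/(2\gamma)$. If both $x_i^+$ and $x_i^-$ have margin $\gamma$, their scores differ by at least $2\gamma$. By (4.3), this happens for at most an $\eta/(2\gamma)$ fraction of the indices $i$. Every other index contributes a margin violation, so the violation rate is at least $1/2-\eta/(4\gamma)$. □

**Note:** For a given $\eta$, the finite network $W_k$ suffices. Also, on the problem just constructed, the function equal to $2A_j-1$ off the diagonal and $1$ on it is perfect. Taking $m=3$ shows that Theorem 1 has no analogue for three perfect functions, at any positive margin.

## 5 Finite Domains

On a finite domain some margin always survives, and the merged function can even be a kernel. For two functions, we show that no symmetric function does better in the worst case, up to a constant factor at fixed hinge loss.

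**Theorem 4 (Merging on $N$ points).** *Let $|X|=N$, and let $\mathcal P$ be closed under reweighting. Suppose $K_1,\dots,K_n$ serve $\mathcal P$ in hinge loss at $(1/2,\gamma)$. Then the positive semidefinite similarity function*
$$K^*(x,x')=\frac12\mathbf 1[x=x']+\frac1{2nN}\sum_{j=1}^n\sum_{x''\in X}K_j(x,x'')K_j(x',x'')$$
*is $(\epsilon,\,2\epsilon\gamma/\sqrt{nN})$-good in hinge loss for every $P\in\mathcal P$ and every $\epsilon>0$.*

**Theorem 5 (Tightness for symmetric functions).** *Let $p$ be an odd prime and $N=p^2$. There are symmetric similarity functions $K_+,K_-$ on $N$ points with the following property. If $\epsilon<1$ and a symmetric $K$ is $(\epsilon,\gamma)$-good in hinge loss for every problem on which $K_+$ or $K_-$ is perfect, then*
$$\gamma\le\frac2{(1-\epsilon)(\sqrt N-1)}.$$

For the family in Theorem 5 and fixed $\epsilon\in(0,1)$, the best symmetric margin is thus $\Theta(N^{-1/2})$. By Theorem 1, an asymmetric function attains margin $\epsilon$ on the same family. By Theorem 4 with $n=1$, this factor of order $\sqrt N$ is the most that asymmetry can gain at hinge loss $1/2$, on any family closed under reweighting.

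### 5.1 Proof of Theorem 4

The second term of $K^*$ is half the landmark kernel of [1], with every point used as a landmark. Both terms are positive semidefinite and bounded by $1/2$ in absolute value.

Let $q$ be a reweighting of a problem in $\mathcal P$, and put $v(x)=q(x)y(x)$. Regard similarity functions as matrices. Some convex combination $K$ is $(1/2,\gamma)$-good in hinge loss for $q$. By Lemma 1(a) and Cauchy–Schwarz,
$$\gamma/2\le\Phi_K(q)\le\|v\|_2\|K^\top v\|_2\le\|v\|_2\max_j\|K_j^\top v\|_2 .$$
For the maximizing $j$,
$$\Phi_{K^*}(q)\ge v^\top K^*v\ge\frac12\Big(\|v\|_2^2+\frac{\|K_j^\top v\|_2^2}{nN}\Big)\ge\frac{\|v\|_2\|K_j^\top v\|_2}{\sqrt{nN}}\ge\frac\gamma{2\sqrt{nN}}.$$
Lemma 1(b) completes the proof. □

### 5.2 Proof of Theorem 5

Let $X=\mathbb F_p^2$, and let $\chi$ be the quadratic character of $\mathbb F_p$, with $\chi(0)=0$. Set $K_\pm(x,x)=1$ and
$$K_\pm(x,x')=\pm\chi\big((x_1-x_1')(x_2-x_2')\big)\qquad(x\ne x').$$
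For $a,b\in\mathbb F_p$ and $c\in\mathbb F_p^*$, consider the labeled hyperbola
$$x(t)=(a+t,\ b-c/t),\qquad y(x(t))=\chi(t),\qquad t\in\mathbb F_p^*.$$
For $t\ne t'$,
$$x(t)-x(t')=\Big(t-t',\ \frac{c(t-t')}{tt'}\Big),\tag{5.1}$$
so $K_+(x(t),x(t'))=\chi(c)\chi(t)\chi(t')$. Thus $K_+$ is perfect on the hyperbola when $c$ is a square, and $K_-$ is perfect otherwise.

Choose $(a,b,c)$ uniformly at random. For fixed $t$ and $t'$, the point $x(t')$ is uniform on $X$ and independent of $c$. If $t\ne t'$, the second coordinate in (5.1) is uniform on $\mathbb F_p^*$. Hence $\mathbf E[K(x(t),x(t'))]=\psi(t-t')$ for some function $\psi:\mathbb F_p\to[-1,1]$.

For $d\ne0$,
$$\sum_t\chi(t)\chi(t-d)=\sum_{t\ne0}\chi(1-d/t)=-1,$$
because $1-d/t$ takes every value except $1$ exactly once. Write $Q(q)=\sum_{x,x'}q(x)q(x')y(x)y(x')K(x,x')$. For $q$ uniform on the random hyperbola,
$$\mathbf E[Q(q)]=\frac{(p-1)\psi(0)-\sum_{d\ne0}\psi(d)}{(p-1)^2}\le\frac2{p-1}.$$

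Fix a hyperbola whose uniform distribution has $Q\le2/(p-1)$, and let $q^*$ minimize $Q$ over all distributions on it. We use the first-order conditions on the simplex, as in Motzkin and Straus [9]. Since $K$ is symmetric, the gradient of $Q$ at $q^*$ is $2h_{q^*}$. So $h_{q^*}$ is constant on the support of $q^*$, and that constant is its $q^*$-average, $Q(q^*)$. Therefore
$$\Phi_K(q^*)=[Q(q^*)]_+\le\frac2{p-1}.$$
One of $K_\pm$ is perfect for $q^*$, so Lemma 1(a) gives $(1-\epsilon)\gamma\le2/(p-1)$. □

## 6 Conclusions

A list of kernels is polynomially equivalent to a single kernel. For general similarity functions, the length of the list is a separate resource that no sacrifice in margin can replace. Theorem 5 of [1] therefore covers strictly more concept classes with each additional function.

Our lower bounds concern functions that are fixed in advance and must work for every problem in a family. They do not rule out a function built from a sample, as in Corollary 1 of [1], or a random function that need only succeed with high probability on each separate problem. They also leave room for learners that apply a problem-dependent nonlinear transformation to the similarities [7].

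Two quantitative questions remain open. For three perfect functions on $N$ points, the worst-case hinge margin of the best asymmetric merge is $\Omega(N^{-1/2})$ and tends to zero, but we do not know its rate. We also do not know whether Theorem 5 holds with margin violations in place of hinge loss.

## A Proof of Lemma 4

The construction is that of Nešetřil and Rödl [10]. We give it in full in order to verify property (i). It uses two classical theorems.

- *Ramsey's theorem* [11]. For all $s$ and $R'$ there is a $t\ge s$ such that every $R'$-coloring of the pairs of $[t]$ is constant on the pairs of some $s$-element subset.
- *The Hales–Jewett theorem* [5]. For every finite nonempty set $E$ and every $R$ there is an $h$ such that every $R$-coloring of $E^h$ is constant on some line. A *line* is specified by a nonempty set $I\subseteq[h]$ and fixed entries outside $I$. Its elements are obtained by placing one common element of $E$ in all positions of $I$.

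Choose $t$ from Ramsey's theorem with $s=|Z|$ and $R'=R^{|\Sigma|}$.

A *picture* is a finite typed graph with parts $V_1,\dots,V_t$, in which all pairs within a part are blank, together with a family of blocks satisfying (i). Here a block is an injective image of $Z$ that preserves types and blanks, and whose points, in the order of $Z$, lie in strictly increasing parts. An *embedding* of pictures is an injection that preserves parts, types and blanks, and takes blocks to blocks.

The initial picture has one block for each $|Z|$-element subset of $[t]$, placed in the corresponding parts. These blocks are disjoint, and all pairs between them are blank.

**One step.** Given a picture $G$, indices $i<i'$, and a type $z$, we construct a picture $G'$ with the following property. For every $R$-coloring of the typed pairs of $G'$, some embedding of $G$ gives a single color to all pairs of type $z$ between $V_i$ and $V_{i'}$.

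Let $E\subseteq V_i\times V_{i'}$ be the set of these pairs. If $E$ is empty, take $G'=G$. Otherwise choose $h$ from the Hales–Jewett theorem, and let parts $i$ and $i'$ of $G'$ be $V_i^h$ and $V_{i'}^h$. A pair of tuples, one from each of these parts, has $h$ coordinate pairs. We give it:

- type $z$, if all coordinate pairs have type $z$;
- type $z'\ne z$, if all coordinate pairs have type $z$ or $z'$, and at least one has type $z'$;
- a blank in every other case.

The pairs of type $z$ between these two parts are thus identified with $E^h$.

Consider a line with moving positions $I$ and fixed entries $(u_l,v_l)\in E$ for $l\notin I$. Map $u\in V_i$ to the tuple with $u$ in the positions of $I$ and $u_l$ in each other position $l$. Map $v\in V_{i'}$ in the same way, using the $v_l$. This map is injective, preserves types and blanks, and takes $E$ onto the line.

For each line, complete this image to a copy of $G$ by adding *private* points for all the other parts, with types as in $G$. Leave every remaining pair blank. The blocks of $G'$ are the images of the blocks of $G$ in these copies. A monochromatic line now gives the required embedding.

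To check (i), take a block $B$ in one of the copies and a point $x\notin B$. If $x$ lies in that copy, the bound is inherited from $G$. Otherwise $x$ has only blank pairs with the private points of that copy. Since $B$ has at most one point in each part, at most two of its points are not private. So (i) holds in $G'$.

**Iteration.** Starting from the initial picture, perform one step for each triple $(i,i',z)$. Let $W$ be the final picture, linearly ordered so that earlier parts precede later ones. Its blocks are copies of $Z$ and satisfy (i).

Given an $R$-coloring of the typed pairs of $W$, choose the embeddings in reverse order of the steps. Their composition embeds the initial picture so that the color of a typed pair depends only on its two parts and its type. Each pair $i<i'$ therefore determines a map $\Sigma\to[R]$, with arbitrary values on types that do not occur. By the choice of $t$, this map is the same for all pairs in some $|Z|$-element subset of $[t]$. The image of the initial block placed on that subset satisfies (ii). □
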